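# A square-root law for the noise tolerance of data-based distributed $\mathcal H_\infty$ synthesis in fully actuated networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structured LMIs allow distributed $\mathcal H_\infty$ controllers to be designed from noisy local data, but they are only sufficient. We bound how much more noise other designs can tolerate when the subsystems are fully actuated, the states are measured and the performance output does not contain the input. The benchmark is any causal controller, possibly nonlinear and centralized, whose guarantee survives time variation among the data-compatible systems, as guarantees based on a common storage function do. It tolerates at most $\chi\sqrt{d+1}$ times the noise level of the LMIs, where $d$ is the maximum degree and $\chi\ge1$ is an excitation index computed from local data. For $\chi=1$ this factor is exact when $d+1$ is a power of four, and on every graph the worst-case factor has the order of the square root of the pseudoarboricity. One lumped LMI is within a factor $1.783\chi$ of the benchmark on all graphs. For linear time-invariant controllers that need only stabilize the time-invariant compatible systems, we prove the weaker bound $12\chi(d+1)$.

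## I. Introduction

Noisy data determine a set of systems, and a data-based controller has to work for all of them. The set grows with the noise bound until the design conditions fail. One would then like to know whether a better design method could succeed, or whether better data are needed. This question matters most for interconnected systems, where conservatism is accepted in exchange for scalability.

For a single system, dissipativity can be verified from noisy data [3], and the matrix S-lemma gives exact conditions for synthesis with a common quadratic storage function [2]. Steentjes, Lazar and Van den Hof [1] extended this approach to networks, using the distributed synthesis framework of [4]. Their conditions use an additive quadratic storage function, one multiplier per local data set and one neutral supply function per edge. They point out that the conditions are only sufficient.

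Existing results treat these restrictions separately. For known systems on acyclic graphs, neutral supplies lose nothing relative to additive quadratic storage [5]. For a fixed quadratic Lyapunov function, scalar multipliers lose at most $\pi/2$ in uncertainty radius [6]. Quadratic Lyapunov functions lose at most $\sqrt n$ in decay rate [7], but $n$ is the state dimension of the whole network. Multipliers are lossless against dynamic perturbations [8], which do not belong to the data-compatible set. A general framework for the information limits of distributed certificates is given in [9]. These results do not give a size-independent comparison between the conditions of [1] and arbitrary controllers.

This paper provides such a comparison. We assume full actuation, state measurements and a performance output without input term, which is the setting of the synthesis example in [1]. In M1–M3, the competing controller is arbitrary but must tolerate time variation among the compatible systems. Our contributions are the following.

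- **M1.** No controller tolerates more than $\chi\sqrt{d+1}$ times the noise level of the structured LMIs (Proposition IV.1).
- **M2.** The factor is also at most $1.783\chi(\sqrt\kappa+\sqrt{\kappa+1})$, where $\kappa$ is the pseudoarboricity. On planar graphs this is below $6.7\chi$ (Proposition IV.2).
- **M3.** Replacing the local LMIs by their sum reduces the factor to $1.783\chi$ on every graph (Proposition IV.2).
- **M4.** For stabilization of the time-invariant compatible systems by a linear time-invariant controller, the factor is at most $12\chi(d+1)$ (Proposition V.1).
- **M5.** For $\chi=1$, M1 is exact when $d+1$ is a power of four, and M2 has the right order on every graph (Proposition VI.1). Neither the linear dependence on $\chi$ nor full actuation can be dropped (Example 2).

Section II fixes the setting. Section III derives a certificate of infeasibility of the LMIs, which Section IV turns into an obstruction for all controllers. Section V treats time-invariant systems. Section VI contains the examples and Section VII concludes.

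### Basic nomenclature

We write $|\cdot|$ for the Euclidean norm and $|x|_P^2=x^\top Px$. The spectral norm, Frobenius norm and spectral radius are $\|\cdot\|$, $\|\cdot\|_F$ and $\rho(\cdot)$. A contraction is a matrix of spectral norm at most one. Inequalities between symmetric matrices refer to the semidefinite order, and $\operatorname{col}$ denotes vertical stacking. Every random vector below takes finitely many values.

## II. Preliminaries

Let $\mathcal G$ be a connected graph with $L\ge2$ nodes and maximum degree $d$. Node $i$ has neighbours $\mathcal N_i$, and $\bar{\mathcal N}_i:=\mathcal N_i\cup\{i\}$. The *pseudoarboricity* $\kappa$ is the least integer such that the edges can be oriented with at most $\kappa$ of them leaving each node. It equals the largest ratio of edges to nodes in a subgraph, rounded up [10]. Thus $\kappa\le3$ for planar graphs.

The subsystems are
$$
x_i(k+1)=M_ip_i(k)+w_i(k),\qquad z_i=\sum_{j\in\bar{\mathcal N}_i}C_{ij}x_j, \tag{1}
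$$
where $x_i\in\mathbb R^{n_i}$ is measured, $\bar x_i:=\operatorname{col}_{j\in\bar{\mathcal N}_i}x_j$ and $p_i:=\operatorname{col}(\bar x_i,u_i)$. The matrices $M_i=[\bar A_i\ \ B_i]$ are unknown.

Node $i$ has data $X_i^+$ and $D_i=\operatorname{col}(\bar X_i^-,U_i^-)$, where $D_i$ has full row rank. At noise level $\sigma$, the compatible subsystems form the set
$$
\Sigma^i(\sigma):=\{M\mid (X_i^+-MD_i)\Lambda_i(X_i^+-MD_i)^\top\le\sigma^2R_i\},
$$
with given $\Lambda_i>0$ and $R_i>0$. This is the noise model of [1] with $Q_w^i=-\Lambda_i$, $S_w^i=0$ and $R_w^i=\sigma^2R_i$. Define
$$
\Phi_i:=D_i\Lambda_iD_i^\top,\qquad \hat M_i=[\hat A_i\ \ \hat B_i]:=X_i^+\Lambda_iD_i^\top\Phi_i^{-1},\qquad \hat W_i:=X_i^+-\hat M_iD_i .
$$
Throughout, $\sigma$ denotes a level with $\sigma^2R_i>\hat W_i\Lambda_i\hat W_i^\top$ for all $i$, so that the dual parameterization of [1] exists. Put
$$
F_i:=(\sigma^2R_i-\hat W_i\Lambda_i\hat W_i^\top)^{1/2},\qquad G_i:=\Phi_i^{-1/2},\qquad H_i:=\big(\bar X_i^-\Lambda_i(\bar X_i^-)^\top\big)^{-1/2},
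$$
and write $H_i\bar x_i=\sum_jH_{ij}x_j$. Completing squares gives
$$
\Sigma^i(\sigma)=\{\hat M_i+F_i\Delta G_i\mid\|\Delta\|\le1\},\qquad |H_i\bar x_i|=\min_{u_i}|G_ip_i|. \tag{2}
$$

The following assumption is in force in Sections III–V.

**Assumption II.1 (Full actuation).** Every $\hat B_i$ has full row rank.

Fix gains $K_i$ with $\hat A_i+\hat B_iK_i=0$. The *excitation index* $\chi\ge1$ is the least number such that
$$
|G_i\operatorname{col}(\bar x_i,K_i\bar x_i)|\le\chi|H_i\bar x_i|\quad\text{for all } i \text{ and } \bar x_i. \tag{3}
$$

**Remark II.1.** The index does not depend on $\sigma$. It equals one if $(U_i^--K_i\bar X_i^-)\Lambda_i(\bar X_i^-)^\top=0$ for all $i$, since $K_i\bar x_i$ is then the minimizer in (2). If instead $\Lambda_i=I$ and $U_i^-(\bar X_i^-)^\top=0$, then
$$\chi^2=1+\max_i\big\|(U_i^-(U_i^-)^\top)^{-1/2}K_i\bar X_i^-\big\|^2 .$$

The distributed controllers of [1] have the form
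$$
\operatorname{col}(\xi_i^+,o_i,u_i)=\Theta_i\operatorname{col}(\xi_i,s_i,x_i),\qquad s_{ij}=o_{ji}, \tag{4}
$$
with state $\xi_i$, outgoing signals $o_i=\operatorname{col}_jo_{ij}$ and incoming signals $s_i=\operatorname{col}_js_{ij}$. Quadratic forms $\pi_{ij}$ are called *neutral* if $\pi_{ij}(a,b)=-\pi_{ji}(b,a)$.

**Definition II.1 (Certifiable).** The pair $(\sigma,\gamma)$ is certifiable if there are a controller (4), matrices $P_i>0$, scalars $\alpha_i>0$ and neutral $\pi_{ij}$ such that
$$
\begin{aligned}
&|\operatorname{col}(x_i^+,\xi_i^+)|_{P_i}^2-|\operatorname{col}(x_i,\xi_i)|_{P_i}^2+|z_i|^2-\gamma^2|w_i|^2\\
&\quad+\alpha_i\big(|G_ip_i|^2-|\omega_i|^2\big)+\sum_{j\in\mathcal N_i}\pi_{ij}\big((x_i,o_{ij}),(x_j,s_{ij})\big)<0
\end{aligned} \tag{5}
$$
for each $i$ and all nonzero $(\bar x_i,\xi_i,s_i,\omega_i,w_i)$. Here $x_i^+=\hat M_ip_i+F_i\omega_i+w_i$.

By block inversion, the quadratic form in [1, Lemma IV.2], evaluated at $(p_i,\hat M_ip_i+F_i\omega_i)$, equals $|\omega_i|^2-|G_ip_i|^2$. Hence (5) is the structured LMI of [1, Proposition IV.1] for the closed loop. The synthesis conditions of [1] are based on eliminating $\Theta_i$ from it. We use (5) directly, with no bound on the controller order or channel dimensions.

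**Definition II.2 (Achievable).** The pair $(\sigma,\gamma)$ is achievable if there are maps $u(k)=\mathcal K_k(x(0),\dots,x(k))$, a number $\varepsilon>0$ and a finite function $\beta$ such that
$$
\sum_{k=0}^T\big(|z(k)|^2+\varepsilon|x(k)|^2-\gamma^2|w(k)|^2\big)\le\beta(x(0)) \tag{6}
$$
for all $T$, $x(0)$, $w$ and all sequences $M_i(k)\in\Sigma^i(\sigma)$.

Inequality (6) holds whenever the compatible closed loops share a nonnegative storage function, of any form, whose increment is at most $\gamma^2|w|^2-|z|^2-\varepsilon|x|^2$. In particular, summing (5) shows that certifiable pairs are achievable.

## III. Inferring unfavourable signals from infeasible LMIs

We first isolate perturbations whose effect does not depend on the input.

**Lemma III.1 (Input-independent perturbations).** Let $c\ge1$ and $\|\Delta\|\le1$. Then $\hat M_i+[\,cF_i\Delta H_i\ \ 0\,]\in\Sigma^i(c\sigma)$. Consequently, every transition
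$$
x_i(k+1)=\hat M_ip_i(k)+cF_i\omega_i(k)+w_i(k),\qquad|\omega_i(k)|\le|H_i\bar x_i(k)|, \tag{7}
$$
is generated by some $M_i(k)\in\Sigma^i(c\sigma)$.

*Proof.* For the stated matrix $M$,
$$(M-\hat M_i)\Phi_i(M-\hat M_i)^\top=c^2F_i\Delta\Delta^\top F_i\le c^2F_i^2\le c^2\sigma^2R_i-\hat W_i\Lambda_i\hat W_i^\top .$$
For (7), choose a contraction with $\Delta H_i\bar x_i(k)=\omega_i(k)$. ∎

Next, consider the static law $u_i=K_i\bar x_i$ and the forms
$$
f_i:=|F_i\omega_i+w_i|_{P_i}^2-|x_i|_{P_i}^2+|z_i|^2-\gamma^2|w_i|^2+\alpha_i\big(\chi^2|H_i\bar x_i|^2-|\omega_i|^2\big).
$$
With $P_i>0$, $\alpha_i>0$ and neutral $\pi_{ij}$, we use the local LMIs
$$
f_i+\sum_{j\in\mathcal N_i}\pi_{ij}(x_i,x_j)<0\quad\text{for all }i\text{ and }(\bar x_i,\omega_i,w_i)\ne0, \tag{8}
$$
and the lumped LMI
$$
\sum_if_i<0\quad\text{for all }(x,\omega,w)\ne0. \tag{9}
$$

By (2) and (3), feasibility of (9) implies that the static law achieves $(\sigma,\gamma)$.

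Feasibility of (8) implies that $(\sigma,\gamma)$ is certifiable. Indeed, implement the static law with $o_{ij}=x_i$. Then (8) gives (5) on the subspace $s_{ij}=x_j$. Adding the neutral terms $\tau(|o_{ij}-x_i|^2-|s_{ij}-x_j|^2)$ with $\tau$ large gives (5) everywhere, by Finsler's lemma.

**Lemma III.2 (Certificate of infeasibility).** Suppose that (8) is infeasible. Then, for some $r$, there are matrices $\Omega_j,V_j\in\mathbb R^{n_j\times r}$, not all zero, and contractions $T_{ij}\in\mathbb R^{r\times r}$, $j\in\bar{\mathcal N}_i$, such that $Y_j:=F_j\Omega_j+V_j$ satisfies
$$
\chi\Big\|\sum_{j\in\bar{\mathcal N}_i}H_{ij}Y_jT_{ij}\Big\|_F\ge m_i\quad(i=1,\dots,L),\qquad
\sum_i\Big\|\sum_{j\in\bar{\mathcal N}_i}C_{ij}Y_jT_{ij}\Big\|_F^2\ge m_0^2, \tag{10}
$$
where $m_i:=\|\Omega_i\|_F$ and $m_0:=\gamma(\sum_j\|V_j\|_F^2)^{1/2}$. If (9) is infeasible, the same holds with $T_{ij}$ independent of $i$.

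*Proof.* The separation argument is given in Appendix I. ∎

## IV. Limits for arbitrary controllers

The certificate prescribes the correlations between neighbours separately at each node, so it need not describe a signal of the network. We convert it into random trajectories in two ways. The first discards the correlations. It uses second moments, as in the uncertainty threshold principle of [11].

**Proposition IV.1 (Degree bound).** Let Assumption II.1 hold, and let $a,b>0$ satisfy
$$
\frac1{a^2}+\frac1{b^2}\le\frac1{\chi^2(d+1)}.
$$
If $(a\sigma,\gamma/b)$ is achievable, then (8) is feasible and $(\sigma,\gamma)$ is certifiable.

Any $a>\chi\sqrt{d+1}$ is allowed if $b$ is large enough. Another choice is $a=b=\chi\sqrt{2(d+1)}$.

*Proof.* Suppose that (8) is infeasible, and take the certificate of Lemma III.2. Put
$$Z_j:=a^2F_j\Omega_j\Omega_j^\top F_j+b^2V_jV_j^\top .$$
For any matrices $N_j$, the triangle and Cauchy–Schwarz inequalities give
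$$
\chi^2\Big\|\sum_{j\in\bar{\mathcal N}_i}N_jY_jT_{ij}\Big\|_F^2
\le\chi^2\Big(\sum_{j\in\bar{\mathcal N}_i}\big(\|N_jF_j\Omega_j\|_F+\|N_jV_j\|_F\big)\Big)^2
\le\sum_{j\in\bar{\mathcal N}_i}\operatorname{tr}N_jZ_jN_j^\top .
$$
By (10), every random state with $\mathbb E\,xx^\top\ge\operatorname{diag}_jZ_j$ therefore satisfies
$$
\mathbb E|H_i\bar x_i|^2\ge m_i^2,\qquad\mathbb E|z|^2\ge m_0^2,\qquad\mathbb E|x|^2\ge\sum_j\operatorname{tr}Z_j>0. \tag{11}
$$

Let $\theta_i(k)$ and $w_i(k)$ be mutually independent with zero mean, and let $\mathbb E\,w_iw_i^\top=b^2V_iV_i^\top$. Then $(\gamma/b)^2\,\mathbb E|w(k)|^2=m_0^2$. If $m_i=0$, put $\theta_i=0$. Otherwise, let $\theta_i$ be a unit eigenvector of $\Omega_i\Omega_i^\top/m_i^2$ with a random sign, drawn from an orthonormal eigenbasis with probability equal to its eigenvalue. Thus $\mathbb E\,\theta_i\theta_i^\top=\Omega_i\Omega_i^\top/m_i^2$.

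Take a controller that achieves $(a\sigma,\gamma/b)$, and choose $x(0)$ with $|H_i\bar x_i(0)|\ge m_i$ for all $i$. Suppose that $\mathbb E|H_i\bar x_i(k)|^2\ge m_i^2$. Choose numbers $t_i\in[0,1]$ with $t_i^2\,\mathbb E|H_i\bar x_i(k)|^2=m_i^2$, and apply (7) with $c=a$ and
$$
\omega_i(k)=t_i\,|H_i\bar x_i(k)|\,\theta_i(k).
$$
The term $\hat M_ip_i(k)$ is determined by the past. Given the past, the terms $aF_i\omega_i(k)+w_i(k)$ are independent across $i$ and have zero mean. Their unconditional second moments are $Z_i$. Hence (11) holds at time $k+1$, and the construction continues.

By Lemma III.1, each realization is generated by a sequence in $\Sigma^i(a\sigma)$, so it satisfies (6) with level $\gamma/b$. But by (11), each summand with $k\ge1$ has expectation at least $\varepsilon\sum_j\operatorname{tr}Z_j$. Letting $T\to\infty$ gives a contradiction. ∎

The second conversion keeps a fixed fraction of every correlation. It uses Grothendieck's inequality: there is a constant $K_G<1.783$ [12] such that, for every real matrix $(c_{pq})$ and all vectors $u_p,v_q$ in a Euclidean unit ball,
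$$
\sum_{p,q}c_{pq}u_p^\top v_q\le K_G\max_{\delta_p,\delta_q'\in\{\pm1\}}\sum_{p,q}c_{pq}\delta_p\delta'_q. \tag{12}
$$

**Lemma IV.1 (Rounding).** Let $T_{ij}\in\mathbb R^{r\times r}$, $j\in\bar{\mathcal N}_i$, be contractions, and let $\Pi_j,\Psi_i$ be matrices with $r$ columns. Put $g=K_G(\sqrt\kappa+\sqrt{\kappa+1})$, or $g=K_G$ if $T_{ij}$ is independent of $i$. There are jointly distributed zero-mean vectors $\theta_j,\varphi_i$ with
$$
\mathbb E\,\theta_j\varphi_i^\top=g^{-1}\Pi_jT_{ij}\Psi_i^\top\quad\text{for all }j\in\bar{\mathcal N}_i .
$$
The modulus of each entry of $\theta_j$ or $\varphi_i$ equals the norm of the corresponding row of $\Pi_j$ or $\Psi_i$.

*Proof.* The construction is given in Appendix II. ∎

**Proposition IV.2 (Sparsity bound and lumped bound).** Let Assumption II.1 hold, and let $(c\sigma,\gamma/c)$ be achievable.

1. If $c=\chi K_G(\sqrt\kappa+\sqrt{\kappa+1})$, then (8) is feasible and $(\sigma,\gamma)$ is certifiable.
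2. If $c=\chi K_G$, then (9) is feasible.

*Proof.* Suppose that the LMI in question is infeasible, and take the certificate of Lemma III.2. In both cases $c=\chi g$, with $g$ as in Lemma IV.1.

By (10), there are matrices $\Psi_i^H,\Psi_i^z$ with $\|\Psi_i^H\|_F\le1$ and $\sum_i\|\Psi_i^z\|_F^2\le1$ such that
$$
\chi\sum_j\operatorname{tr}H_{ij}Y_jT_{ij}(\Psi_i^H)^\top\ge m_i,\qquad
\chi\sum_{i,j}\operatorname{tr}C_{ij}Y_jT_{ij}(\Psi_i^z)^\top\ge m_0. \tag{13}
$$
Apply Lemma IV.1 to $\Pi_j=\operatorname{col}(\Omega_j,V_j)$ and $\Psi_i=\operatorname{col}(\Psi_i^H,\Psi_i^z)$. Split the resulting vectors as $\theta_j=\operatorname{col}(\theta_j^\omega,\theta_j^w)$ and $\varphi_i=\operatorname{col}(\varphi_i^H,\varphi_i^z)$. Writing $\theta^w$ and $\varphi^z$ for the vectors stacked over all nodes, we have
$$
|\theta_j^\omega|=m_j,\qquad\gamma|\theta^w|=m_0,\qquad|\varphi_i^H|\le1,\qquad|\varphi^z|\le1.
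$$

Define the random state $e:=\operatorname{col}_j(F_j\theta_j^\omega+\theta_j^w)$ and the random linear functionals
$$
\ell_i(x):=(\varphi_i^H)^\top H_i\bar x_i\quad(i\ge1),\qquad\ell_0(x):=(\varphi^z)^\top z .
$$
By (13), $c\,\mathbb E\ell_i(e)\ge m_i$ for $i=0,\dots,L$. The set $\mathcal I:=\{i\ge0\mid m_i>0\}$ is nonempty. For $i\in\mathcal I$, put $\tilde\ell_i:=\ell_i/(c\,\mathbb E\ell_i(e))$. Then
$$
c\,\mathbb E\tilde\ell_i(e)=1,\qquad
m_i|\tilde\ell_i(x)|\le\begin{cases}|H_i\bar x_i|,&i\ge1,\\ |z|,&i=0.\end{cases} \tag{14}
$$

Take a controller that achieves $(c\sigma,\gamma/c)$. Choose $x(0)$ with $|H_i\bar x_i(0)|\ge m_i$ for all $i\ge1$ and $|z(0)|\ge m_0$. A large generic vector will do, because $m_0>0$ and (10) imply that $x\mapsto z$ is not the zero map.

At each time $k$, draw an independent copy of $(\theta,\varphi)$, with functionals $\tilde\ell_i^{(k)}$. Put $r_i(k)=0$ for $i\notin\mathcal I$ and $r_i(0)=1$ for $i\in\mathcal I$. Run (7) with
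$$
\omega_i(k)=r_i(k)\theta_i^\omega(k),\qquad w(k)=c\,r_0(k)\theta^w(k),\qquad r_i(k+1)=\tilde\ell_i^{(k)}(x(k+1))\quad(i\in\mathcal I).
$$
By (14), $|\omega_i(k)|\le|H_i\bar x_i(k)|$ and $(\gamma/c)|w(k)|\le|z(k)|$. Lemma III.1 and (6) therefore give $\varepsilon\sum_k|x(k)|^2\le\beta(x(0))$ on every realization. Hence $\mathbb E|x(k)|\to0$, and (14) yields $\mathbb E\,r_i(k)\to0$.

On the other hand,
$$
x_j(k+1)=\hat M_jp_j(k)+c\big(r_j(k)F_j\theta_j^\omega(k)+r_0(k)\theta_j^w(k)\big).
$$
The variables $p_j(k)$ and $r_j(k)$ are independent of the draw at time $k$. Since $\varphi$ has zero mean, the first term contributes nothing to $\mathbb E\,r_i(k+1)$. The components of $\theta$ with index outside $\mathcal I$ vanish. So, if $\mathbb E\,r_j(k)=1$ for all $j\in\mathcal I$, then
$$\mathbb E\,r_i(k+1)=c\,\mathbb E\tilde\ell_i(e)=1\qquad(i\in\mathcal I).$$
By induction these means equal one at all times, a contradiction. ∎

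**Remark IV.1.** Conditions (8) and (9) use the same controller, storage functions and multipliers. Any loss beyond $K_G\chi$ is thus caused by splitting (9) into local LMIs.

## V. Time-invariant systems and linear controllers

A controller may stabilize every fixed compatible system without tolerating time variation. For linear time-invariant controllers, the gain from this is still bounded independently of $L$. The proof adapts Rump's cycle argument [13] and the conformal mapping technique for gain margins [14].

**Proposition V.1 (Time-invariant bound).** Let Assumption II.1 hold, and put $c=2(3+2\sqrt2)\chi(d+1)<12\chi(d+1)$. Suppose that a finite-dimensional linear time-invariant controller, possibly centralized, asymptotically stabilizes (1) for all constant $M_i\in\Sigma^i(c\sigma)$. Then $(\sigma,\gamma)$ is certifiable for some $\gamma$.

*Proof.* Suppose that (8) is infeasible for all $\gamma$. Normalize the certificates by $\sum_j(\|\Omega_j\|_F^2+\|V_j\|_F^2)=1$ and let $\gamma\to\infty$. The second inequality in (10) forces $\|V_j\|_F\to0$. Along a subsequence, the first gives a nonzero vector $m\ge0$ with
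$$
m_i\le\chi\sum_j\|H_{ij}F_j\|m_j ,
$$
where $H_{ij}:=0$ for $j\notin\bar{\mathcal N}_i$.

*Step 1: a perturbation with eigenvalue 2.* For each $i$ with $m_i>0$, choose $j(i)$ maximizing $\|H_{ij}F_j\|m_j$. The maximum $a_i$ is at least $m_i/(\chi(d+1))$, so $m_{j(i)}>0$. Iterating $i\mapsto j(i)$ leads to distinct nodes $i_1,\dots,i_\ell$ with $j(i_t)=i_{t+1}$ and $i_{\ell+1}=i_1$.

Let $q=1-1/\sqrt2$, and put $\omega_j=0$ off this cycle. For $t=1,\dots,\ell$ in turn, take $\omega_{i_{t+1}}$ of norm $q^tm_{i_{t+1}}$ along a top right singular vector of $H_{i_ti_{t+1}}F_{i_{t+1}}$. Choose its sign so that
$$
\Big|\sum_{s\le t}H_{i_ti_{s+1}}F_{i_{s+1}}\omega_{i_{s+1}}\Big|\ge q^ta_{i_t}.
$$
Each term with $s>t$ has norm at most $q^sa_{i_t}$. With $x_j:=F_j\omega_j$, it follows that
$$
|H_{i_t}\bar x_{i_t}|\ge q^t\,\frac{1-2q}{1-q}\,a_{i_t}=(3-2\sqrt2)\,q^{t-1}a_{i_t}.
$$
Since $|\omega_{i_t}|\le q^{t-1}m_{i_t}$, we have $c|H_i\bar x_i|\ge2|\omega_i|$ for every $i$. Choose contractions with $c\Delta_iH_i\bar x_i=2\omega_i$. The network matrix $\tilde A$ with block rows $cF_i\Delta_iH_i$ then satisfies $\tilde Ax=2x$ with $x\ne0$. By Lemma III.1, adding $t\tilde A$ to the estimated state matrix gives a compatible system at level $c\sigma$ for each $t\in[-1,1]$.

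*Step 2: this segment cannot be stabilized.* The closed-loop matrices are $\mathcal A+tJ\tilde AJ^\top$ with $J=\operatorname{col}(I,0)$. By hypothesis they are all Schur stable. Put $\Gamma(\lambda):=\lambda\tilde AJ^\top(I-\lambda\mathcal A)^{-1}J$. Then
$$\det\big(I-\lambda(\mathcal A+tJ\tilde AJ^\top)\big)=\det(I-\lambda\mathcal A)\det(I-t\Gamma(\lambda)).$$
So, for $|\lambda|\le1$, the spectrum of $\Gamma(\lambda)$ lies in $\mathbb C\setminus\{s\in\mathbb R:|s|\ge1\}$.

The function $h(s)=s/(1+\sqrt{1-s^2})$ maps this domain analytically into the open unit disc, with $h(0)=0$ and $h'(0)=1/2$. Hence $\Upsilon(\lambda):=h(\Gamma(\lambda))/\lambda$ is analytic near the closed disc, and $\Upsilon(0)=\tilde A/2$. On the unit circle, $\rho(\Upsilon(\lambda))\le\rho_0$ for some $\rho_0<1$. The maximum principle for $\operatorname{tr}\Upsilon(\lambda)^k$ gives
$$|\operatorname{tr}(\tilde A/2)^k|\le\rho_0^k\sum_in_i\quad\text{for all }k.$$
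Thus $\rho(\tilde A)<2$, which contradicts Step 1. ∎

## VI. Examples

In this section $n_i=1$, $z_i=x_i$, $R_i=1$, and the recorded data are noise-free. Then $\hat M_i$ is the true subsystem and $F_i=\sigma$ for every $\sigma>0$.

Let $\sigma_{\rm cert}$ and $\sigma_{\rm ach}$ be the suprema of the levels that are certifiable and achievable, respectively, for some $\gamma$. Under Assumption II.1, Section IV gives
$$
\frac{\sigma_{\rm ach}}{\sigma_{\rm cert}}\le\chi\min\big\{\sqrt{d+1},\ K_G(\sqrt\kappa+\sqrt{\kappa+1})\big\}\le4.31\,\chi\sqrt\kappa. \tag{15}
$$

To bound $\sigma_{\rm cert}$ from above, we use the fact that (5) cannot detect sign changes on edges. The same observation underlies the two-fold cover argument in [15].

**Lemma VI.1 (Sign obstruction).** Let $(\sigma,\gamma)$ be certifiable. Then there are $\mu_i>0$ with the following property. For every $x\ne0$ and all signs $\epsilon_{ij}=\epsilon_{ji}$ with $\epsilon_{ii}=1$, there are inputs $u_i$ such that
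$$
\sum_i\mu_i\big(|\hat M_ip_i|^2+\sigma^2|G_ip_i|^2\big)<\sum_i\mu_ix_i^2,\qquad p_i=\operatorname{col}\big((\epsilon_{ij}x_j)_{j\in\bar{\mathcal N}_i},u_i\big). \tag{16}
$$

*Proof.* Put $\mu_i:=\min_\xi|\operatorname{col}(1,\xi)|_{P_i}^2>0$. Taking only $\omega_i$ nonzero in (5) gives $\alpha_i>\sigma^2\mu_i$.

Now put $\omega=w=0$. At node $i$, replace $x_j$ by $\epsilon_{ij}x_j$ and impose $s_{ij}=\epsilon_{ij}o_{ji}$. The supplies cancel in the sum of (5), because $\pi_{ij}(a,\epsilon b)+\pi_{ji}(b,\epsilon a)=0$ for $\epsilon=\pm1$.

The imposed equations are a square linear system in $s$. A nonzero solution with $x=0$ and $\xi=0$ would make the sum of (5) both nonnegative and negative. Hence the system is solvable for all $(x,\xi)$. Choose $\xi_i$ with $|\operatorname{col}(x_i,\xi_i)|_{P_i}^2=\mu_ix_i^2$. The sum of (5) then implies (16). ∎

### A. Example 1: Sharpness of the square-root law

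**Proposition VI.1 (Lower bounds).** In each of the following cases, and for every $\eta>0$, there are data and weights $\Lambda_i$ with $\hat B_i=1$, $\chi=1$ and $\sigma_{\rm ach}/\sigma_{\rm cert}\ge c-\eta$.

1. $\mathcal G$ is complete with $d+1=4^m$ nodes, and $c=\sqrt{d+1}$.
2. $\mathcal G$ is any connected graph, and $c=\sqrt\kappa/8$.
3. $\mathcal G$ is the $d$-dimensional cube, $c=(1+\sqrt d)/2$, and all $\Lambda_i=I$.

Case 3 shows that the square-root growth occurs already for the plain energy bounds used in the examples of [1].

*Proof.* Let $S\ne0$ be symmetric, with nonnegative diagonal and $S_{ij}=0$ for $j\notin\bar{\mathcal N}_i$. Put $S_i:=\operatorname{col}_{j\in\bar{\mathcal N}_i}S_{ij}$, and let $S_{\rm abs}$ be the entrywise modulus of $S$. Suppose that the data satisfy $\chi=1$ and
$$
S_iS_i^\top\le H_i^2\le S_iS_i^\top+\delta I. \tag{17}
$$

In (16), take a nonnegative Perron vector $x$ of $S_{\rm abs}$ and signs with $\epsilon_{ij}S_{ij}\ge0$. By (2) and (17), $|G_ip_i|\ge\rho(S_{\rm abs})x_i$. Hence $\sigma_{\rm cert}\le1/\rho(S_{\rm abs})$.

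Under the law $u_i=K_i\bar x_i$, every compatible transition satisfies
$$|x(k+1)|\le\sigma\big(\|S\|^2+(d+1)\delta\big)^{1/2}|x(k)|+|w(k)|.$$
If the coefficient of $|x(k)|$ is below one, (6) holds for large $\gamma$. Therefore
$$
\frac{\sigma_{\rm ach}}{\sigma_{\rm cert}}\ge\frac{\rho(S_{\rm abs})}{(\|S\|^2+(d+1)\delta)^{1/2}}. \tag{18}
$$
It remains to construct the data for arbitrarily small $\delta>0$, and to choose $S$.

*The data.* Take any true state matrix $A^0$ with the pattern of $\mathcal G$, and $B^0=I$. For a matrix $Z>0$, let $g_1,\dots,g_L$ be the columns of $Z^{1/2}$. The input $u(k)=x(k+1)-A^0x(k)$ generates the trajectory
$$0,\ g_1,\ 0,\ g_2,\ \dots,\ 0,\ g_L,\ 0.$$
Its stacked data satisfy $X^-(X^-)^\top=X^+(X^+)^\top=Z$ and $X^+(X^-)^\top=0$. Also, $U_i^--K_i\bar X_i^-=X_i^+$. In particular, $D_i$ has full row rank.

In cases 1 and 2, take $Z=I$. The rows of $\operatorname{col}(\bar X_i^-,X_i^+)$ are then distinct coordinate vectors. Let $\Lambda_i$ equal $\operatorname{diag}((S_iS_i^\top+\delta I)^{-1},1)$ on these coordinates and the identity on the others. This gives (17), and $\chi=1$ by Remark II.1.

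*Case 1.* Let $S$ be the $m$-th Kronecker power of $2I_4-\mathbf 1\mathbf 1^\top$. It has unit diagonal and entries $\pm1$, and $S^2=LI$. So $\rho(S_{\rm abs})/\|S\|=\sqrt L=\sqrt{d+1}$.

*Case 2.* Some subgraph has minimum degree at least $\kappa$. Otherwise, repeatedly removing a node of smaller degree would orient $\mathcal G$ with out-degrees below $\kappa$. A maximum cut of this subgraph is a bipartite graph with degrees $d_i\ge\kappa/2$.

For each of its edges, put $v_{ij}=e_i/\sqrt{d_i}\pm e_j/\sqrt{d_j}$, with coordinate vectors $e_i$ and independent fair signs. On its node set, $\sum\mathbb E\,v_{ij}v_{ij}^\top=I$ and $|v_{ij}|^2\le4/\kappa$.

We use [16, Theorem 1.4]: if independent, finitely supported vectors satisfy $\sum\mathbb E\,vv^\top=I$ and $\mathbb E|v|^2\le\tau$, then $\|\sum vv^\top\|\le(1+\sqrt\tau)^2$ for some outcome. Here $\sum v_{ij}v_{ij}^\top=I+S$, where $S_{ij}=\pm(d_id_j)^{-1/2}$ on the edges. The spectrum of $S$ is symmetric because the graph is bipartite. Hence
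$$\|S\|\le4/\sqrt\kappa+4/\kappa\le8/\sqrt\kappa .$$
The positive vector $(\sqrt{d_i})_i$ shows that $\rho(S_{\rm abs})=1$. Extend $S$ by zero to $\mathcal G$ and apply (18).

*Case 3.* Use Huang's signed adjacency matrices of the cube [17],
$$
N_0=0,\qquad N_d=\begin{bmatrix}N_{d-1}&I\\ I&-N_{d-1}\end{bmatrix},\qquad N_d^2=dI .
$$
For $S=\sqrt d\,I+N_d$ we have $\|S\|=2\sqrt d$ and $\rho(S_{\rm abs})=d+\sqrt d$. Take $\Lambda_i=I$, so that $\chi=1$, and
$$
Z=\frac{I-tN_d/\sqrt d}{2d(1-t)},\qquad0<t<1 .
$$
The principal submatrix of $N_d$ on $\bar{\mathcal N}_i$ is a signed star. Its only positive eigenvalue is $\sqrt d$, with eigenvector $S_i$, and $|S_i|^2=2d$. The matrix $H_i^2$ is the inverse of the corresponding submatrix of $Z$, so (17) holds with $\delta=2d(1-t)$. Let $t\to1$ in (18). ∎

### B. Example 2: The roles of excitation and actuation

Let $L=2$ and
$$A^0=\begin{bmatrix}2&2\\-2&-2\end{bmatrix},\qquad B^0=I\quad\text{or}\quad B^0=0 .$$
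The experiment $x(0)=e_1$, $u(0)=u(1)=0$, $u(2)=\mathbf 1$ gives invertible matrices $D_i$. Choose $\Lambda_i$ so that $\Phi_i=\operatorname{diag}(1,1,\delta^2)$ with $0<\delta\le1$. Then $|G_ip_i|^2=|x|^2+u_i^2/\delta^2$.

We have $(A^0)^2=0$ and $\|A^0\|=4$. For $u=0$, the norm $|x|_*:=|x|+2|A^0x|$ therefore satisfies
$$|x(k+1)|_*\le|A^0x(k)|+9\sqrt2\,\sigma|x(k)|+9|w(k)|.$$
Since $9\sqrt2<13$, it follows that $\sigma_{\rm ach}\ge1/13$ for both choices of $B^0$.

For $B^0=I$, we have $\chi^2=1+8/\delta^2\le9/\delta^2$. Take $x=e_1$ and positive signs in (16). If $\sigma\ge\delta$, the term of node 1 is at least $\mu_1((2+u_1)^2+u_1^2)\ge2\mu_1$, so (16) fails. Hence $\sigma_{\rm cert}\le\delta$ and
$$\sigma_{\rm ach}/\sigma_{\rm cert}\ge\chi/39 .$$
The linear dependence on $\chi$ in (15) is thus necessary.

For $B^0=0$, the term of node 1 is at least $4\mu_1$, so no noise level is certifiable. Without Assumption II.1, there is no finite bound on the ratio.

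## VII. Concluding remarks

For fully actuated networks with measured states and no input in the performance output, we have compared the structured LMIs of [1] with all controllers that tolerate time variation among the data-compatible systems. For $\chi=1$, the worst-case loss in noise level lies between $\sqrt\kappa/8$ and $4.31\sqrt\kappa$ on every graph. It is at most $\sqrt{d+1}$, which is exact when $d+1$ is a power of four. On a cycle graph, as in the synthesis example of [1], no such controller gains more than a factor $\sqrt3\,\chi$. On any graph, one lumped LMI recovers all but a factor $K_G\chi$.

For time-invariant systems and linear time-invariant controllers, our bounds do not match. With $\chi=1$, the worst-case loss is at least of order $\sqrt d$ and at most $12(d+1)$. Adaptive controllers that rely on the plant being constant are covered by neither comparison.

## Appendix I: Proof of Lemma III.2

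Let $P_i\ge0$, $\alpha_i\ge0$ and the neutral forms vary. The tuples of quadratic forms in (8) then form a convex set. It contains no negative definite tuple, since a small perturbation would give one with $P_i>0$ and $\alpha_i>0$. By separation, there are matrices $\Gamma_i\ge0$, not all zero, whose trace pairing with every such tuple is nonnegative.

Factor $\Gamma_i=N_iN_i^\top$ with a common number $r$ of columns. Denote the row blocks of $N_i$ that belong to $x_j$, $\omega_i$ and $w_i$ by $\Xi_{ij}$, $\Omega_i$ and $V_i$. Nonnegativity of the pairing has four consequences.

- The neutral pair $\pi_{ij}=x_j^\top Qx_j=-\pi_{ji}$, with arbitrary symmetric $Q$, gives $\Xi_{ij}\Xi_{ij}^\top=\Xi_{jj}\Xi_{jj}^\top$.
- Letting $P_j\ge0$ grow gives $\Xi_{jj}\Xi_{jj}^\top\le Y_jY_j^\top$.
- Letting $\alpha_i$ grow gives $\chi\|\sum_jH_{ij}\Xi_{ij}\|_F\ge\|\Omega_i\|_F$.
- Setting all variables to zero gives $\sum_i\|\sum_jC_{ij}\Xi_{ij}\|_F^2\ge\gamma^2\sum_j\|V_j\|_F^2$.

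By the first two, $\Xi_{ij}=Y_jT_{ij}$ for the contraction $T_{ij}=Y_j^\dagger\Xi_{ij}$, where $\dagger$ denotes the pseudoinverse. This proves (10). If all $\Omega_j$ and $V_j$ vanished, so would all $\Xi_{ij}$ and hence all $\Gamma_i$.

For (9), the same argument gives a single matrix $\Gamma$. Then $\Xi_{ij}$, and hence $T_{ij}$, does not depend on $i$. ∎

## Appendix II: Proof of Lemma IV.1

Put $\nu=g/K_G$. We first construct matrices $E_j,\tilde E_i$ with
$$
T_{ij}=E_j\tilde E_i^\top\quad(j\in\bar{\mathcal N}_i),\qquad\|E_j\|^2\le\nu,\qquad\|\tilde E_i\|^2\le\nu. \tag{19}
$$
If $T_{ij}$ is independent of $i$, take $E_j=T_{ij}$ and $\tilde E_i=I$.

In the general case we split the pairs into a part with sparse rows and a part with sparse columns, as is done for Schur multipliers in [18]. Orient $\mathcal G$ so that each node $i$ has a set $O_i$ of at most $\kappa$ successors. Every pair with $j\in\bar{\mathcal N}_i$ satisfies exactly one of $j\in O_i\cup\{i\}$ and $i\in O_j$. Use column blocks indexed by $1,\dots,L,1',\dots,L'$, with the following nonzero blocks.

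- $E_j$ has $(\kappa+1)^{1/4}I$ in block $j$, and $\kappa^{-1/4}T_{ij}$ in block $i'$ for each $i\in O_j$.
- $\tilde E_i$ has $(\kappa+1)^{-1/4}T_{ij}^\top$ in block $j$ for each $j\in O_i\cup\{i\}$, and $\kappa^{1/4}I$ in block $i'$.

Then (19) holds with $\nu=\sqrt{\kappa+1}+\sqrt\kappa$.

For each nonzero row $a_p^\top$ of a matrix $\Pi_j$, put $u_p=E_j^\top a_p/(\sqrt\nu\,|a_p|)$. For each nonzero row $b_q^\top$ of a matrix $\Psi_i$, put $v_q=\tilde E_i^\top b_q/(\sqrt\nu\,|b_q|)$. These vectors lie in the unit ball.

By (12) and separation, the matrix $(u_p^\top v_q/K_G)$ is a convex combination of sign matrices $(\delta_p\delta_q')$. So there are random signs with $\mathbb E\,\delta_p\delta_q'=u_p^\top v_q/K_G$. Multiplying all of them by one independent fair sign makes their means zero.

Give $\theta_j$ the entries $|a_p|\delta_p$ and $\varphi_i$ the entries $|b_q|\delta_q'$, with zero entries for zero rows. By (19), the expected product of two such entries is $a_p^\top T_{ij}b_q/g$ whenever $j\in\bar{\mathcal N}_i$. ∎
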